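# A Short Proof that the Generalised 2-Circulant Inequalities Define Facets of the Cut Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis, Letchford and Mourtos introduced the *generalised 2-circulant* inequalities for the max-cut problem, and showed that they define facets of the cut polytope of the complete graph. We give a short, self-contained proof of this result. A change of variables turns each inequality into a statement about subsets of an odd cycle that does not involve the signs of the coefficients. The facet property then follows by shifting elements of a stable set. The same argument covers the 2-circulant inequalities of Poljak and Turzik.

*Keywords:* max-cut problem, cut polytope, facets, stable sets

## 1. Introduction

The *max-cut problem* asks for a cut of largest total weight in an edge-weighted graph. Linear programming approaches to it rest on the *cut polytope*, the convex hull of the incidence vectors of all cuts. A great deal is known about the facets of this polytope (see [1, 2]).

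Poljak & Turzik [7] found a family of facets supported on *2-circulants* of order $p \equiv 1 \bmod 4$. (A 2-circulant is obtained from a circuit by joining all pairs of vertices at distance two.) Kaparis, Letchford & Mourtos [5] extended the family to every odd $p \ge 5$, allowing coefficients $\pm 1$ subject to a congruence condition. They called the resulting inequalities *generalised 2-circulant* (G2C) inequalities, and their main theorem states that each of them defines a facet.

In this note, we give a simpler proof of that theorem. The idea is to record a cut as a subset $U$ of a cycle of length $p$. Every G2C inequality then becomes

$$|U| - 2e(U) \le (p-3)/2,$$

where $e(U)$ counts the adjacent pairs in $U$. All orders and all sign patterns are thereby handled at once, and no earlier result on the cut polytope is assumed.

Section 2 recalls the inequalities and the related literature. Section 3 contains the proof, and Section 4 compares it with the original one.

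We use the following notation. The complete graph on $V_n = \{1,\dots,n\}$ has edge set $E_n$. For $W \subseteq V_n$, the cut $\delta(W)$ consists of the edges with exactly one end in $W$. Its incidence vector $x^W$ is called a *cut vector*, and $\mathrm{CUT}_n$ is the convex hull of the cut vectors. A *root* of an inequality is a cut vector that satisfies it at equality. A set of vertices is *stable* if no two of them are adjacent. We write $\triangle$ for symmetric difference, and $[P]$ for the number that is 1 if the statement $P$ holds and 0 otherwise.

## 2. Literature Review

### 2.1. The G2C inequalities

Let $p$ be odd, with $5 \le p \le n$. A G2C inequality involves $p$ distinct vertices in a cyclic order. After relabelling, these are the elements of $S = \{1,\dots,p\}$, and we do arithmetic on $S$ modulo $p$.

Partition $S$ into sets $S^+$ and $S^-$, either of which may be empty. Put $\sigma_i = 1$ for $i \in S^+$ and $\sigma_i = -1$ for $i \in S^-$. Let $S^{+-}$ be the set of $i \in S^+$ with $i+1 \in S^-$, and define $S^{++}$, $S^{-+}$ and $S^{--}$ in the same way. Set

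$$L(x) = \sum_{i \in S} \sigma_i\, x_{i,i+1} + \sum_{i \in S} \sigma_i\sigma_{i+1}\, x_{i,i+2}, \qquad R = \frac{3|S^{++}| + |S^{--}| - 3}{2}.$$

When $3|S^{++}| + |S^{--}| \equiv 3 \bmod 4$, that is, when $R$ is an even integer, the inequality

$$L(x) \le R \tag{1}$$

is called a G2C inequality [5]. We refer to the $2p$ edges that appear in $L$ as the *circulant edges*. The inequalities of [7] are the case $S^+ = S$, $p \equiv 1 \bmod 4$.

### 2.2. Earlier proofs and related ideas

The only proof of the full theorem that we know is the one in [5]. It uses the switching operation of [1] to reduce to two normal forms. The form with $p \equiv 1 \bmod 4$ is settled by quoting [7]. The form with $p \equiv 3 \bmod 4$ is treated directly, following the strategy of [7]. We keep one basic device from that strategy, namely the comparison of roots that differ in one or two vertices. In particular, Lemma 2 below is the identity behind a lemma of Barahona & Mahjoub [1, Lemma 2.5].

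Our change of variables is a signed form of the passage from spins to *bond variables*. Physicists use it to turn an Ising chain with second-neighbour interactions into a nearest-neighbour chain in a field (e.g., [3, 9]). Redner [8] related the ground states of certain chains with competing interactions to dimer packings. The bound $|U| - e(U) \le (p-1)/2$, which we use for validity, is an odd-cycle inequality of Padberg [6]. A different link between cuts and stable sets, by projection, is studied in [4]. We have not seen the bond variables applied to the G2C inequalities before.

## 3. The New Proof

Fix a G2C inequality (1), and put $r = (p-3)/2$. From now on, "adjacent" and "stable" refer to the cycle on $S$ in which $i$ is joined to $i+1$. For $U \subseteq S$, let $e(U)$ be the number of edges of this cycle with both ends in $U$.

### 3.1. A change of variables

Given a cut vector $x$, define

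$$u_i = \begin{cases} 1 - x_{i,i+1} & (i \in S^+) \\ x_{i,i+1} & (i \in S^-). \end{cases}$$

We call $U = \{i \in S : u_i = 1\}$ the *pattern* of $x$. Moving a vertex $i \in S$ to the other side of the cut replaces $U$ by $U \triangle \{i-1,i\}$. Moving a vertex outside $S$ does not change $U$.

**Lemma 1.** *If a cut vector $x$ has pattern $U$, then*

$$L(x) - R = |U| - 2e(U) - r. \tag{2}$$

*A set $U \subseteq S$ is the pattern of some cut vector if and only if $|U| \equiv r \bmod 2$.*

*Proof.* The edge $\{i,i+2\}$ is cut precisely when exactly one of $\{i,i+1\}$ and $\{i+1,i+2\}$ is cut. Hence

$$\begin{aligned} \sigma_i\, x_{i,i+1} &= [\sigma_i = 1] - u_i, \\ \sigma_i\sigma_{i+1}\, x_{i,i+2} &= u_i + u_{i+1} - 2u_iu_{i+1} - [\sigma_i \ne \sigma_{i+1}]. \end{aligned} \tag{3}$$

Let $q = |S^{+-}| = |S^{-+}|$. Summing (3) over $i$, and using $|S^{++}| = |S^+| - q$ and $|S^{--}| = p - |S^+| - q$, we get

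$$L(x) = |S^+| - 2q + |U| - 2e(U), \qquad R = |S^+| - 2q + r.$$

This proves (2). Since $R$ is even, it also shows that $|S^+| \equiv r \bmod 2$.

A cut has pattern $U$ exactly when it meets the cycle in the edges $\{i,i+1\}$ with $i \in U \triangle S^+$. The edge sets in which cuts meet a cycle are those of even size. So $U$ is a pattern if and only if $|U| \equiv |S^+| \equiv r \bmod 2$. □

### 3.2. Validity

**Theorem 1** ([5]). *Every G2C inequality is valid for $\mathrm{CUT}_n$.*

*Proof.* Let $U$ be a pattern. Of the $p = 2r+3$ edges of the cycle, $2|U| - 2e(U)$ have exactly one end in $U$. Thus

$$|U| - 2e(U) \le |U| - e(U) \le r+1.$$

The left-hand side has the parity of $r$, so it is at most $r$. Now apply (2). □

### 3.3. The facet property

Call $U \subseteq S$ *tight* if $|U| - 2e(U) = r$. By Lemma 1, every tight set is a pattern, and every cut vector with a tight pattern is a root of (1). In particular, all stable sets of size $r$ are tight.

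We need two small lemmas.

**Lemma 2** (cf. [1]). *For $W \subseteq V_n$ and distinct $i,j \in V_n$, the vector*

$$x^W - x^{W \triangle \{i\}} - x^{W \triangle \{j\}} + x^{W \triangle \{i,j\}}$$

*is $\pm 2$ times the unit vector of the edge $\{i,j\}$. In particular, $\mathrm{CUT}_n$ is full-dimensional.*

*Proof.* On $\{i,j\}$, the four cut vectors take the values $0,1,1,0$ or $1,0,0,1$. Any other edge avoids $i$ or $j$, so its four terms cancel in pairs. □

**Lemma 3.** *Let $i \in S$, let $d$ be odd with $1 \le d \le p-4$, and put $j = i+d$. Define*

$$A(i,d) = \{i, i+2, \dots, j-1\} \cup \{j+2, j+4, \dots, i+p-4\},$$

*where the second set is empty if $d = p-4$. Then $A(i,d)$ is a stable set of size $r$, and it remains one when $i$ is replaced by $i-1$. If $d \ge 3$, it also remains one when $j-1$ is replaced by $j$, and when both replacements are made.*

*Proof.* The set is stable and has $(d+1)/2 + (p-4-d)/2 = r$ elements. It contains none of $i-2$, $i-1$, $j$ and $j+1$, so either replacement preserves stability. If $3 \le d \le p-4$, the two replacements move different elements, and the new elements $i-1$ and $j$ are distinct and non-adjacent. □

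For example, when $p = 11$ we have $A(1,3) = \{1,3,6,8\}$. The element 1 can be shifted to 11, and independently 3 can be shifted to 4.

**Theorem 2** ([5]). *Every G2C inequality defines a facet of $\mathrm{CUT}_n$.*

*Proof.* Suppose that all roots of (1) satisfy an equation $a^Tx = b$. By Theorem 1 and full-dimensionality, it suffices to show that this equation is a multiple of $L(x) = R$.

*Step 1: $a_{ij} = 0$ whenever $\{i,j\}$ is not a circulant edge.* By Lemma 2, we only need a root that remains a root when $i$, or $j$, or both are moved to the other side of the cut.

Suppose that $i,j \in S$, so that $j = i+d$ with $3 \le d \le p-3$. Interchanging $i$ and $j$ turns $d$ into $p-d$. We may therefore assume that $d$ is odd, and then $d \le p-4$. Take a root with pattern $A(i,d)$. Moving the vertex $i$ replaces $i$ by $i-1$ in the pattern, and moving the vertex $j$ replaces $j-1$ by $j$. By Lemma 3, all four patterns are tight.

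Vertices outside $S$ do not affect the pattern. So if $i \in S$ and $j \notin S$, a root with pattern $A(i,1)$ will do, and if $i,j \notin S$, any root will do.

*Step 2: the circulant edges.* By Step 1 and (3), there are constants $\gamma$, $\alpha_i$ and $\beta_i$ such that

$$a^Tx - b = \gamma + \sum_{i \in S} \alpha_i u_i + \sum_{i \in S} \beta_i u_iu_{i+1} \tag{4}$$

for all cut vectors $x$. The right-hand side vanishes on every tight set, and its last sum vanishes on every stable set.

Comparing $A(i,1)$ with the stable set obtained on replacing $i$ by $i-1$ gives $\alpha_i = \alpha_{i-1}$. So all the $\alpha_i$ have a common value $\alpha$, and $\gamma = -r\alpha$.

The set $\{i+1, i+3, \dots, i+p\}$ has $r+2$ elements, and its only adjacent pair is $\{i,i+1\}$. It is therefore tight, which gives $-r\alpha + (r+2)\alpha + \beta_i = 0$. So $\beta_i = -2\alpha$ for all $i$.

By (2), equation (4) now reads

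$$a^Tx - b = \alpha\big(|U| - 2e(U) - r\big) = \alpha\big(L(x) - R\big).$$

This holds for all cut vectors, and hence, by full-dimensionality, for all $x \in \mathbb{R}^{E_n}$. □

## 4. Concluding Remarks

The proof above removes three parts of the argument in [5].

- **The reduction to normal forms.** In [5], this rests on a description of the effect of switching, verified by enumerating sign patterns. Here, the signs disappear in the single identity (2).
- **The appeal to Poljak and Turzik.** Since $p \bmod 4$ plays no role, their facet theorem is obtained as a special case instead of being assumed.
- **The work with explicit shores.** In [5], three families of roots are checked by counting cut edges. They lead to a linear system for the circulant edges, and the remaining edges require a case split modulo 4. Here, roots are recognised by counting the elements of a set, and each coefficient in (4) is read off directly.

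Step 1 also repairs a small slip in the last paragraph of the facet proof in the version of [5] that we consulted. For $p = 7$, $S^+ = \emptyset$ and the edge $\{1,4\}$, that paragraph applies the four-cut argument with $W = \{6,7\}$. However, $x^{W \cup \{4\}}$ is not a root, since it has $L = 0$ whereas $R = 2$. The pattern $A(1,3) = \{1,3\}$ gives $W = \{2,3\}$, for which all four cut vectors are roots.

Finally, the proof of Theorem 1 shows that a tight set has $e(U) \le 1$. The roots of a G2C inequality are therefore exactly the cut vectors whose pattern is either a stable set of size $(p-3)/2$, or a set of size $(p+1)/2$ with one adjacent pair.
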